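\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\supp}{supp}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}

\title{Ordinality in Random Allocation\\ with Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A rule that allocates objects by lottery is \emph{ordinal} if it
ignores the intensities of preferences. For three expected utility
maximizers who rank three objects strictly, Heo and Manjunath (2025)
derive ordinality from efficiency, strategy-proofness, non-bossiness,
and a weak continuity axiom. They ask whether the same holds for larger
problems. We show that it does, for any finite numbers of agents and
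objects and any supplies sufficient to serve all agents. Efficiency is
needed only against changes involving at most two agents, and
non-bossiness only for changes of report that preserve the ranking of
objects.

\bigskip
\noindent{\it JEL} classification: C78, D47, D61.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study rules that use lotteries to give each agent one object. In the
formulation of \cite{HZ}, agents report Bernoulli utilities, so a rule
can take into account how much an agent prefers one object to another.
Their pseudomarket uses this information to reach an efficient
allocation, but it can be manipulated. \cite{Zhou} shows that, with three
or more agents, so can every efficient and symmetric rule.

Following \cite{BM}, much of the literature instead studies
\emph{ordinal} rules, whose only input is a ranking of the objects for
each agent. It is natural to ask when this restriction follows from other
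requirements. \cite{Carroll} justifies it by robustness to
interdependence in cardinal preferences. \cite{PU} derive it from group
strategy-proofness in discrete environments. \cite{EMMS} derive it from
strategy-proofness and a strong continuity axiom, which asks for uniform
continuity on each cone of utilities that share a ranking.

The closest work is that of \cite{HM}. They propose a much weaker axiom,
\emph{normalized cone continuity}, which is not uniform and concerns the
normalized utilities of one agent at a time. For three agents and three
objects, they prove that every efficient, strategy-proof, and non-bossy
rule satisfying it is ordinal. Their proof is a case analysis of the
positions that a lottery can occupy in a triangle, and they leave larger
problems as an open question.

We answer this question in the affirmative. Keeping their assumption
that no agent is indifferent between two objects, we show that their four
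axioms imply ordinality in every finite problem. Our theorem is more
general in three further respects. First, the numbers of agents and
objects may differ and objects may have multiple copies, as in school
choice, provided that there is enough to serve everyone. Second, we only
rule out Pareto improvements that involve one or two agents. Third, we
only impose non-bossiness when an agent changes her utilities without
changing her ranking. Every ordinal rule has this last property, which we
call \emph{cone non-bossiness}. So we obtain an equivalence: given
strategy-proofness and our efficiency axiom, a rule is ordinal if and
only if it is normalized cone continuous and cone non-bossy.

This also bears on the work of \cite{HMA}. They characterize the
ordinal rules that are efficient at every utility profile,
strategy-proof, non-bossy, neutral, and boundedly invariant. By our
theorem, their restriction to ordinal rules excludes no normalized cone
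continuous rule with the first three properties.

The proof is an extremal argument. Suppose that the rule responds to the
intensities of agent $i$. Among the profiles at which it does, we bring
the rankings of the others as close as possible to that of $i$. Subject to
this, we make the support of the allocation as large as possible. At such
a profile, another agent can raise the utilities of objects that she does
not receive, keeping her ranking, and the allocation stays the same. It
must therefore be efficient at all of the resulting profiles. Moreover,
if she is affected by the intensities of $i$, then her ranking must agree
with that of $i$ on certain pairs, or we could bring it closer still.
These two facts produce a mutually beneficial trade between $i$ and one
other agent.

Section~\ref{sec:model} sets out the model and the axioms.
Section~\ref{sec:main} states and proves the theorem.
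Section~\ref{sec:nonEU} carries it over to larger domains of preferences
that respect stochastic dominance.

\section{The Model}
\label{sec:model}

Let $N$ be a nonempty finite set of agents and $A$ a finite set of at
least two objects. Each $a\in A$ has a supply $s_a>0$, not necessarily an
integer, and $\sum_{a\in A}s_a\ge |N|$. We write $\Delta(A)$ for the
lotteries over $A$. An \textbf{allocation} is a list
$\pi=(\pi_j)_{j\in N}\in\Delta(A)^N$ such that
$\sum_{j\in N}\pi_{ja}\le s_a$ for each $a\in A$. The set of allocations
is $\Pi$. If $|A|=|N|$ and every supply is one, then $\Pi$ consists of
the bistochastic matrices. The model of \cite{HM} is this case with
$|N|=3$.

Let $\U$ be the set of Bernoulli utilities $v\in\mathbb R^A$ whose
coordinates are pairwise distinct. The expected utility of
$p\in\Delta(A)$ is $v\cdot p$. Let $\mathcal P$ be the set of strict
rankings of $A$. Each $v\in\U$ induces a ranking $P(v)\in\mathcal P$, and
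for each $Q\in\mathcal P$ the cone $\U_Q=\{v\in\U:P(v)=Q\}$ is open and
convex. We write $a\mathrel Q b$ if $Q$ ranks $a$ strictly above $b$. For
a profile $u\in\U^N$, let $P(u)=(P(u_j))_{j\in N}$. A \textbf{rule} is a
function $\varphi:\U^N\to\Pi$, and $\varphi_j(u)$ is the lottery that it
gives to $j$ at $u$.

\subsection{Axioms}
\label{sec:axioms}

An allocation $\pi'$ \textbf{dominates} $\pi$ at $u$ if
$u_j\cdot\pi_j'\ge u_j\cdot\pi_j$ for each $j\in N$, with at least one
strict inequality. We call $\pi$ \textbf{efficient} at $u$ if no
allocation dominates it. We call it \textbf{bilaterally efficient} at $u$
if it is not dominated by any allocation that changes the lotteries of at
most two agents. A rule has either property if $\varphi(u)$ has it at $u$
for every $u\in\U^N$.

A rule is \textbf{strategy-proof} if, for all $u\in\U^N$, $j\in N$, and
$v\in\U$,
\[
  u_j\cdot\varphi_j(u)\ \ge\ u_j\cdot\varphi_j(v,u_{-j}).
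\]

It is \textbf{non-bossy} \citep{SS} if, for all such $u$, $j$, and $v$,
\[
  \varphi_j(v,u_{-j})=\varphi_j(u)\quad\Longrightarrow\quad
  \varphi(v,u_{-j})=\varphi(u).
\]
It is \textbf{cone non-bossy} if this implication holds whenever
$P(v)=P(u_j)$.\footnote{This is strictly weaker, even given the other
  axioms. With three agents and three objects in unit supply, let agent 1
  take her best object, and let her ranking of the other two determine
  who picks next. This rule is cone non-bossy but not non-bossy.}

For continuity, we normalize utilities. Let
\[
  \overline\U=\Big\{v\in\U:\ \min_{a\in A}v(a)=0,\
  \sum_{a\in A}v(a)=1\Big\}.
\]
Each $v\in\U$ has exactly one positive affine transformation $\nu(v)$ in
$\overline\U$, and $\nu:\U\to\overline\U$ is continuous. A rule is
\textbf{normalized cone continuous} if, for each $j\in N$ and each
$u_{-j}\in\U^{N\setminus\{j\}}$, the function
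$v\mapsto\varphi(v,u_{-j})$ is continuous on
$\overline\U$.\footnote{\cite{HM} require continuity on the set of all
  $v\in\U$ whose coordinates sum to one. That set contains
  $\overline\U$, so their axiom implies ours.} Since $\overline\U$
contains no utilities with ties, the rule may jump when a ranking
changes.

\section{Main Result}
\label{sec:main}

A rule $\varphi$ is \textbf{ordinal} if $P(u)=P(u')$ implies
$\varphi(u)=\varphi(u')$.

\begin{thm}\label{thm:main}
  Let $N$, $A$, and the supplies be as in Section~\ref{sec:model}. A
  strategy-proof and bilaterally efficient rule is ordinal if and only if
  it is normalized cone continuous and cone non-bossy.
\end{thm}

The answer to the question of \cite{HM} is a special case.

\begin{cor}\label{cor:open}
  Suppose that $|A|=|N|\ge 3$ and that every supply is one. If a rule is
  efficient, strategy-proof, non-bossy, and normalized cone continuous,
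  then it is ordinal.
\end{cor}

Ordinality can fail if we drop cone non-bossiness, bilateral efficiency,
or strategy-proofness. To see this, take three agents and three objects
in unit supply. Let $m\in(0,1)$ be the utility of agent 1's middle object
when her best and worst are scaled to one and zero. Each of the following
rules is not ordinal and violates only the axiom named.
\begin{itemize}
\item \emph{Cone non-bossiness.} Agent 1 takes her best object. Agent 2
  picks next with probability $m$, and agent 3 does otherwise.
\item \emph{Bilateral efficiency.} Let $z$ be the unit vector obtained by
  subtracting from $u_1$ its mean and rescaling. Agent 1 receives
  $\frac13((1,1,1)+z)$, and the others split the rest equally.
\item \emph{Strategy-proofness.} If all agents have the same ranking,
  agent 3 receives the worst object. Agents 1 and 2 share the other two,
  with agent 1 receiving the best with probability $m$. At other
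  profiles, agents pick in a fixed order.\footnote{For efficiency at a
    common ranking, weight agents 1 and 2 so that the gap between the
    best and middle objects is the same for both, and give agent 3 a
    small positive weight. The allocation maximizes the weighted sum of
    utilities.}
\end{itemize}
We do not know whether the other three axioms already imply continuity.

We establish Theorem~\ref{thm:main} through a sequence of lemmata, using
the following notation.
\begin{enumerate}
\item Agent $j$ \textbf{holds} $a$ at $\pi$ if $\pi_{ja}>0$. The
  \textbf{support} of $\pi$ is
  $\supp(\pi)=\{(j,a)\in N\times A:\pi_{ja}>0\}$.
\item The \textbf{option set} of $j$ at $u_{-j}$ is
  $O_j(u_{-j})=\{\varphi_j(v,u_{-j}):v\in\U\}$.
\item For each $v\in\mathbb R^A$, with or without ties,
  \[
    W_j(v,u_{-j})=\sup_{p\in O_j(u_{-j})}v\cdot p.
  \]
  Since the option set is bounded, $W_j(\cdot,u_{-j})$ is Lipschitz
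  continuous on $\mathbb R^A$.
\item If $v(a)>v(b)>v(c)$, then
  \[
    \mu(v;a,b,c)=\frac{v(b)-v(c)}{v(a)-v(c)}\in(0,1).
  \]
  This is the rate of middle substitution of \cite{HM}, applied to a
  triple of objects.
\item For $Q,R\in\mathcal P$, $d(Q,R)$ is the number of unordered pairs
  of objects on which $Q$ and $R$ disagree.
\end{enumerate}

We begin by removing the normalization from the continuity axiom. The
first lemma extends Lemma~1 of \cite{HM} to any number of objects. It
rests on the familiar fact that truthful choices are subgradients of the
indirect utility \citep[see][]{Rochet}.

\begin{lem}\label{lem:gradient}
  Suppose $\varphi$ is strategy-proof and normalized cone continuous. Let
  $j\in N$ and fix $u_{-j}$. For each $v\in\U$, the lottery
  $\varphi_j(v,u_{-j})$ is the gradient of $W_j(\cdot,u_{-j})$ at $v$ and
  is the unique maximizer of $v\cdot p$ over $p\in O_j(u_{-j})$. If
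  $\varphi$ is also cone non-bossy, then $\varphi(\cdot,u_{-j})$ is
  continuous on $\U$.
\end{lem}
\begin{proof}
  Write $W=W_j(\cdot,u_{-j})$ and $f(v)=\varphi_j(\nu(v),u_{-j})$. Then
  $f$ is continuous on $\U$. Since $v$ and $\nu(v)$ order lotteries in
  the same way, strategy-proofness gives $W(v)=v\cdot f(v)$. Hence, if
  $v$ and $v+z$ are in the open set $\U$,
  \[
    z\cdot f(v)\ \le\ W(v+z)-W(v)\ \le\ z\cdot f(v+z).
  \]
  By continuity of $f$, the function $W$ is differentiable at $v$ with
  gradient $f(v)$.

  If $p$ maximizes $v\cdot p$ over the option set, then
  $W(v+z)-W(v)\ge z\cdot p$ for every $z$. So $p$ equals the gradient
  $f(v)$. By strategy-proofness, $\varphi_j(v,u_{-j})$ is such a
  maximizer, and therefore
  $\varphi_j(v,u_{-j})=\varphi_j(\nu(v),u_{-j})$. Cone non-bossiness then
  gives $\varphi(v,u_{-j})=\varphi(\nu(v),u_{-j})$, which is continuous
  in $v$.
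\end{proof}

Next is a version of the standard monotonicity property of strategy-proof
and non-bossy rules (compare \citealp{Svensson}, and Lemma~2 of
\citealp{HM}). An agent who keeps her ranking changes nothing by lowering
the utilities of objects that she does not hold.

\begin{lem}\label{lem:lower}
  Suppose $\varphi$ is strategy-proof, cone non-bossy, and normalized
  cone continuous. Let $u\in\U^N$, $j\in N$, and $v\in\U_{P(u_j)}$. If
  $v(a)\le u_j(a)$ for each $a\in A$, with equality whenever $j$ holds
  $a$ at $\varphi(u)$, then $\varphi(v,u_{-j})=\varphi(u)$.
\end{lem}
\begin{proof}
  For each $p\in O_j(u_{-j})$,
  \[
    v\cdot p\ \le\ u_j\cdot p\ \le\ u_j\cdot\varphi_j(u)\ =\
    v\cdot\varphi_j(u).
  \]
  By the uniqueness in Lemma~\ref{lem:gradient},
  $\varphi_j(v,u_{-j})=\varphi_j(u)$. Now apply cone non-bossiness.
\end{proof}

Efficiency enters only through the following three observations. The
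trade behind the third is the one used in Lemma~3 of \cite{HM}.

\begin{lem}\label{lem:trade}
  Let $\pi$ be bilaterally efficient at $u$, and let $j\in N$.
  \begin{enumerate}
  \item[(i)] If $j$ holds $c$ and prefers $b$ to $c$, then
    $\sum_{l\in N}\pi_{lb}=s_b$.
  \item[(ii)] If $j$ holds $c$ and prefers $b$ to $c$, and $l\ne j$ holds
    $b$, then $l$ prefers $b$ to $c$.
  \item[(iii)] If $j$ holds $a$ and $c$, $l\ne j$ holds $b$, and both
    prefer $a$ to $b$ and $b$ to $c$, then
    $\mu(u_j;a,b,c)\le\mu(u_l;a,b,c)$.
  \end{enumerate}
\end{lem}
\begin{proof}
  If (i) fails, $j$ gains by replacing some $c$ with unassigned $b$. If
  (ii) fails, both agents gain by exchanging small equal amounts of $b$
  and $c$. If (iii) fails, choose $\eta$ with
  $\mu(u_l;a,b,c)<\eta<\mu(u_j;a,b,c)$. For small $\varepsilon>0$, let
  $j$ give $\varepsilon\eta$ of $a$ and $\varepsilon(1-\eta)$ of $c$ to
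  $l$, and receive $\varepsilon$ of $b$ from $l$. This is feasible and
  both gain.
\end{proof}

We now describe the profiles at which we look for a contradiction. Fix a
rule $\varphi$, an agent $i\in N$, and a ranking $Q\in\mathcal P$. Call
$u\in\U^N$ \textbf{responsive} if $u_i\in\U_Q$ and
$\varphi(\cdot,u_{-i})$ is not constant on $\U_Q$. The second condition
concerns the whole cone, so it does not depend on $u_i$. Let
\[
  D(u)=\sum_{j\in N}d(P(u_j),Q).
\]
Call $u$ \textbf{extremal} if it minimizes $D$ among responsive profiles
and, among those minimizers, maximizes $|\supp(\varphi(u))|$. Both
quantities take finitely many values, so there is an extremal profile
whenever there is a responsive one.

Small changes by one agent preserve extremality.

\begin{lem}\label{lem:stable}
  Suppose $\varphi$ is strategy-proof, cone non-bossy, and normalized
  cone continuous. Let $u$ be extremal and $j\in N$. For each $v$
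  sufficiently close to $u_j$, the profile $(v,u_{-j})$ is extremal and
  $\supp(\varphi(v,u_{-j}))=\supp(\varphi(u))$.
\end{lem}
\begin{proof}
  For $v$ close to $u_j$ we have $P(v)=P(u_j)$, so $D$ is unchanged. If
  $j=i$, then $(v,u_{-j})$ is responsive by definition. If $j\ne i$,
  choose $\theta,\theta'\in\U_Q$ with
  $\varphi(\theta,u_{-i})\ne\varphi(\theta',u_{-i})$. By
  Lemma~\ref{lem:gradient}, both allocations are continuous in the report
  of $j$. They remain distinct when $u_j$ is replaced by a nearby $v$, so
  $(v,u_{-j})$ is again responsive.

  By continuity, the positive entries of $\varphi(u)$ remain positive at
  $\varphi(v,u_{-j})$ for $v$ close to $u_j$. As $u$ is extremal, there
  can be no others.
\end{proof}

At an extremal profile, Lemma~\ref{lem:lower} has a converse. An agent
may raise the utilities of objects that she does not hold as far as her
ranking permits.

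\begin{lem}\label{lem:raise}
  Suppose $\varphi$ is strategy-proof, cone non-bossy, and normalized
  cone continuous. Let $u$ be extremal, $k\ne i$, and $v\in\U_{P(u_k)}$.
  If $v(a)\ge u_k(a)$ for each $a\in A$, with equality whenever $k$ holds
  $a$ at $\varphi(u)$, then $\varphi(v,u_{-k})=\varphi(u)$.
\end{lem}
\begin{proof}
  Let $\pi=\varphi(u)$. For $t\in[0,1]$, let
  $v^t=(1-t)u_k+tv\in\U_{P(u_k)}$, and define
  \[
    T=\{t\in[0,1]:\varphi(v^t,u_{-k})=\pi\}.
  \]
  This set contains $0$ and is closed by Lemma~\ref{lem:gradient}. It
  suffices to show that it is open in $[0,1]$.

  Let $t\in T$. We claim that $(v^t,u_{-k})$ is responsive. Otherwise,
  $\varphi(\theta,v^t,u_{-\{i,k\}})=\pi$ for every report
  $\theta\in\U_Q$ of agent $i$. At each of these profiles,
  Lemma~\ref{lem:lower} lets us lower $v^t$ to $u_k$. This gives
  $\varphi(\theta,u_{-i})=\pi$ for every $\theta\in\U_Q$, although $u$ is
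  responsive.

  Since $(v^t,u_{-k})$ is responsive and has the same rankings and
  allocation as $u$, it is extremal. By Lemma~\ref{lem:stable}, for each
  $r\in[0,1]$ close to $t$, agent $k$ holds the same objects at
  $\varphi(v^r,u_{-k})$ as at $\pi$. So Lemma~\ref{lem:lower} lets us
  lower $v^r$ to $u_k$, and $\varphi(v^r,u_{-k})=\varphi(u)=\pi$. Thus
  $r\in T$.
\end{proof}

Call $(u,u')$ a \textbf{critical pair} if both profiles are extremal,
$u_{-i}=u'_{-i}$, and $\varphi(u)$ and $\varphi(u')$ are distinct
allocations with the same support. At a critical pair we may speak of the
objects that an agent holds without naming the allocation. Agent $k\ne i$
is \textbf{affected} if $\varphi_k(u)\ne\varphi_k(u')$.

\begin{lem}\label{lem:pair}
  Suppose $\varphi$ is strategy-proof, cone non-bossy, and normalized
  cone continuous. If there is a responsive profile, then there is a
  critical pair $(u,u')$. Moreover, $\varphi_i(u)$ and $\varphi_i(u')$
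  differ in at least three coordinates.
\end{lem}
\begin{proof}
  Let $\hat u$ be extremal and
  $Z=\{\theta\in\U_Q:\varphi(\theta,\hat u_{-i})=\varphi(\hat u)\}$. This
  is a nonempty, proper, and relatively closed subset of the connected
  set $\U_Q$, so it is not open. Choose $u_i\in Z$ that is not an
  interior point of $Z$. Then $u=(u_i,\hat u_{-i})$ is extremal. By
  Lemma~\ref{lem:stable}, any $u_i'\in\U_Q\setminus Z$ close enough to
  $u_i$ yields a critical pair, with $u'=(u_i',\hat u_{-i})$.

  Let $z=\varphi_i(u')-\varphi_i(u)$. Its coordinates sum to zero, and
  $z\ne0$ by cone non-bossiness. The uniqueness in
  Lemma~\ref{lem:gradient} gives $u_i\cdot z<0<u_i'\cdot z$. If $z$ had
  just two nonzero coordinates, then $u_i\cdot z$ and $u_i'\cdot z$ would
  have the same sign, because $u_i$ and $u_i'$ rank those two objects in
  the same way.
\end{proof}

The next lemma is the key step. It uses the minimality of $D$ to tie the
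ranking of an affected agent to $Q$. Lemma~8 of \cite{HM} has a second
agent adopt the ranking of the first. Here she moves toward it by one
exchange of adjacent objects, a kind of change that goes back to
\cite{Gibbard}. The allocation may jump at such an exchange, but her
indirect utility cannot.

\begin{lem}\label{lem:agree}
  Suppose $\varphi$ is strategy-proof, cone non-bossy, and normalized
  cone continuous. Let $(u,u')$ be a critical pair and let $k$ be
  affected. Suppose that $k$ does not hold $h$ but holds some object that
  she prefers to $h$. If $e$ is the worst such object according to $u_k$,
  then $e\mathrel Q h$.
\end{lem}
\begin{proof}
  We show that
  \begin{equation}\label{eq:adjacent}
    \text{if $P(u_k)$ ranks $x$ immediately above $y$ and $k$ does not
      hold $y$, then $x\mathrel Q y$.}
  \end{equation}
  The lemma follows by transitivity, since $k$ holds none of the objects
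  that she ranks strictly below $e$ and weakly above $h$.

  Suppose that $x$ and $y$ violate \eqref{eq:adjacent}, so that
  $y\mathrel Q x$. Let $R$ be obtained from $P(u_k)$ by exchanging $x$
  and $y$. Then $d(R,Q)=d(P(u_k),Q)-1$. Write $W=W_k(\cdot,u_{-k})$ and
  $W'=W_k(\cdot,u'_{-k})$. For each $w\in\U_R$, minimality of $D(u)$
  implies that $(w,u_{-k})$ is not responsive. Hence
  $\varphi(w,u_{-k})=\varphi(w,u'_{-k})$, and by strategy-proofness,
  \begin{equation}\label{eq:across}
    W(w)=W'(w)\qquad\text{for each }w\in\U_R.
  \end{equation}

  By Lemma~\ref{lem:stable}, there is an open neighborhood
  $B\subseteq\U_{P(u_k)}$ of $u_k$ such that, for each $v\in B$, both
  $(v,u_{-k})$ and $(v,u'_{-k})$ are extremal and $k$ holds $y$ at
  neither of the resulting allocations. Fix $v\in B$. For
  $t\in\mathbb R$, define $w^t\in\mathbb R^A$ by
  \[
    w^t(y)=v(x)+t\qquad\text{and}\qquad w^t(a)=v(a)\ \text{ for }a\ne y.
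  \]

  For $t<0$ close to zero, $w^t\in\U_{P(u_k)}$ and $w^t$ is obtained from
  $v$ by raising the utility of $y$. By Lemma~\ref{lem:raise},
  $\varphi(w^t,u_{-k})=\varphi(v,u_{-k})$. As $k$ does not hold $y$ at
  this allocation, $W(w^t)=W(v)$. In the same way, $W'(w^t)=W'(v)$.

  For $t>0$ close to zero, $w^t\in\U_R$, so $W(w^t)=W'(w^t)$ by
  \eqref{eq:across}. Both $W$ and $W'$ are continuous on all of
  $\mathbb R^A$. Letting $t$ tend to zero from each side, we get
  \[
    W(v)=W(w^0)=W'(w^0)=W'(v).
  \]
  Thus $W$ and $W'$ coincide on $B$ and have the same gradient at $u_k$.
  By Lemma~\ref{lem:gradient}, $\varphi_k(u)=\varphi_k(u')$. This
  contradicts the assumption that $k$ is affected.
\end{proof}

The last lemma of this section brings in efficiency. An affected agent
who shares the middle one of three objects with $i$ must share all three.

\begin{lem}\label{lem:three}
  Suppose $\varphi$ is bilaterally efficient, strategy-proof, cone
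  non-bossy, and normalized cone continuous. Let $(u,u')$ be a critical
  pair at which $i$ holds $a$, $b$, and $c$, where
  $a\mathrel Q b\mathrel Q c$. If $k$ is affected and holds $b$, then
  $u_k(a)>u_k(b)>u_k(c)$, and $k$ holds both $a$ and $c$.
\end{lem}
\begin{proof}
  Let $\pi=\varphi(u)$. We use one construction twice. Given $h$ and $e$
  as in Lemma~\ref{lem:agree} and $\delta\in(0,1)$, let
  \[
    v_h^\delta(g)=
    \begin{cases}
      u_k(e)-\delta\,\big(u_k(e)-u_k(g)\big)
        &\text{if }u_k(h)\le u_k(g)<u_k(e),\\
      u_k(g)&\text{otherwise.}
    \end{cases}
  \]
  This preserves the ranking of $k$ and only raises the utilities of
  objects that she does not hold. By Lemma~\ref{lem:raise}, $\pi$ is
  chosen at $(v_h^\delta,u_{-k})$, so it is bilaterally efficient there.
  As $\delta\to0$, $v_h^\delta(h)$ tends to $u_k(e)$.

  \medskip\noindent\emph{Step 1: $u_k(a)>u_k(b)>u_k(c)$.} Since $i$ holds
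  $c$ and prefers $b$, Lemma~\ref{lem:trade}(ii) gives $u_k(b)>u_k(c)$.
  Suppose that $u_k(b)>u_k(a)$. Since $i$ holds $b$ and prefers $a$,
  Lemma~\ref{lem:trade}(ii) implies that $k$ does not hold $a$. Among the
  objects that $k$ holds and prefers to $a$, which include $b$, let $e$
  be her worst. By Lemma~\ref{lem:agree}, $e\mathrel Q a\mathrel Q b$. So
  $i$ holds $b$ and prefers $e$, which $k$ holds. By
  Lemma~\ref{lem:trade}(ii), $u_k(e)>u_k(b)$, contrary to the choice of
  $e$.

  \medskip\noindent\emph{Step 2: $k$ holds $c$.} Suppose not. Among the
  objects that $k$ holds and prefers to $c$, which include $b$, let $e$
  be her worst. By Lemma~\ref{lem:agree}, $e\mathrel Q c$. If $e\ne b$,
  then $k$ holds $e$ and prefers $b$, which $i$ holds, so
  $b\mathrel Q e$ by Lemma~\ref{lem:trade}(ii). Whether or not $e=b$,
  both agents therefore prefer $a$ to $e$ and $e$ to $c$. Since $i$ holds
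  $a$ and $c$ and $k$ holds $e$, Lemma~\ref{lem:trade}(iii) gives
  \[
    0<\mu(u_i;a,e,c)\le\mu(v_c^\delta;a,e,c)
    \qquad\text{for each }\delta\in(0,1).
  \]
  The right side tends to zero with $\delta$, a contradiction.

  \medskip\noindent\emph{Step 3: $k$ holds $a$.} Suppose not. Assume
  first that $k$ holds no object that she prefers to $a$. For $t>0$,
  obtain $v^t$ from $u_k$ by adding $t$ to the utility of $a$ and of every
  object that she prefers to $a$. By Lemma~\ref{lem:raise},
  $\varphi(v^t,u_{-k})=\pi$. By Lemma~\ref{lem:trade}(iii),
  $0<\mu(u_i;a,b,c)\le\mu(v^t;a,b,c)$, which fails for large $t$.

  So $k$ holds an object that she prefers to $a$. Let $e$ be her worst
  such object. By Lemma~\ref{lem:agree}, $e\mathrel Q a$, so both agents
  prefer $e$ to $a$ and $a$ to $b$. Since $k$ holds $e$ and $b$ and $i$
  holds $a$, Lemma~\ref{lem:trade}(iii) gives
  \[
    \mu(v_a^\delta;e,a,b)\le\mu(u_i;e,a,b)<1
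    \qquad\text{for each }\delta\in(0,1).
  \]
  The left side tends to one as $\delta\to0$, a contradiction.
\end{proof}

It remains to put these lemmata together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If $\varphi$ is ordinal, then each $\varphi(\cdot,u_{-j})$ is constant
  on each of the open cones that partition $\U$. So $\varphi$ is
  normalized cone continuous and cone non-bossy.

  Conversely, suppose that $\varphi$ satisfies all four axioms and is not
  ordinal. Take two profiles with the same rankings and different
  allocations, and pass from one to the other one agent at a time. The
  allocation changes at some step, so there are $i\in N$ and
  $Q\in\mathcal P$ for which a responsive profile exists.

  Let $(u,u')$ be a critical pair given by Lemma~\ref{lem:pair}, and let
  $\pi=\varphi(u)$ and $\pi'=\varphi(u')$. There are objects
  $a\mathrel Q b\mathrel Q c$ on each of which $\pi_i$ and $\pi_i'$
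  differ. Since the supports are equal, $i$ holds all three at both
  allocations. By Lemma~\ref{lem:trade}(i),
  \[
    \sum_{j\in N}\pi_{jb}=s_b=\sum_{j\in N}\pi'_{jb}.
  \]
  Hence $\pi_{kb}\ne\pi'_{kb}$ for some $k\ne i$. This agent is affected
  and holds $b$. By Lemma~\ref{lem:three}, she holds $a$, $b$, and $c$,
  and ranks them as $i$ does. Applying Lemma~\ref{lem:trade}(iii) in both
  directions,
  \[
    \mu(u_i;a,b,c)=\mu(u_k;a,b,c).
  \]

  Finally, obtain $\tilde u_i$ from $u_i$ by slightly raising the utility
  of $b$. By Lemma~\ref{lem:stable}, $i$ and $k$ still hold all three
  objects at $\varphi(\tilde u_i,u_{-i})$. But
  $\mu(\tilde u_i;a,b,c)>\mu(u_k;a,b,c)$, which contradicts
  Lemma~\ref{lem:trade}(iii).
\end{proof}

\section{Beyond Expected Utility}
\label{sec:nonEU}

\cite{HM} extend their three-agent result to domains that contain
preferences without an expected utility representation. With
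Theorem~\ref{thm:main} in hand, their argument adapts to every finite
problem and to our weaker axioms.

Let $\V$ be a set of functions from $\Delta(A)$ to $\mathbb R$. We
identify each $v\in\U$ with the function $p\mapsto v\cdot p$, and each
object with the lottery that yields it for sure. A lottery $p$
\textbf{stochastically dominates} $q$ at $Q\in\mathcal P$ if $p\ne q$
and, for each $r$, $p$ puts at least as much probability as $q$ on the
$r$ best objects according to $Q$. We impose the same three conditions as
\cite{HM}:
\begin{enumerate}
\item $\V$ contains $\U$.
\item Each $v\in\V$ assigns distinct utilities to distinct objects, and
  so induces a ranking $P(v)\in\mathcal P$.
\item For each $v\in\V$, if $p$ stochastically dominates $q$ at $P(v)$,
  then $v(p)>v(q)$.
\end{enumerate}
For a rule $\varphi:\V^N\to\Pi$, we define bilateral efficiency,
strategy-proofness, cone non-bossiness, and ordinality as before, with
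$\V$ in place of $\U$ and $v(p)$ in place of $v\cdot p$. The rule is
normalized cone continuous if its restriction to $\U^N$ is.

\begin{thm}\label{thm:nonEU}
  Let $N$, $A$, and the supplies be as in Section~\ref{sec:model}, and
  let $\V$ satisfy conditions 1--3. A strategy-proof and bilaterally
  efficient rule on $\V^N$ is ordinal if and only if it is normalized
  cone continuous and cone non-bossy.
\end{thm}

We need one standard fact, which corresponds to Lemma~10 of \cite{HM}.

\begin{lem}\label{lem:sd}
  Let $Q\in\mathcal P$ and let $p,q\in\Delta(A)$ be distinct. If
  $v\cdot p\ge v\cdot q$ for each $v\in\U_Q$, then $p$ stochastically
  dominates $q$ at $Q$.
\end{lem}
\begin{proof}
  The inequality extends to the closure of $\U_Q$. For each $r$, this
  closure contains the indicator vector of the $r$ best objects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonEU}]
  Necessity is as in Theorem~\ref{thm:main}. For sufficiency, note that
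  the restriction of $\varphi$ to $\U^N$ satisfies the axioms of
  Theorem~\ref{thm:main}. So there is $\psi:\mathcal P^N\to\Pi$ such that
  $\varphi(u)=\psi(P(u))$ for each $u\in\U^N$. We extend this equality to
  each $u\in\V^N$ by induction on the number of agents whose utilities
  are outside $\U$.

  Let $u_j\notin\U$ and $\pi=\psi(P(u))$. By the induction hypothesis,
  $\varphi(v,u_{-j})=\pi$ for each $v\in\U_{P(u_j)}$. For each such $v$,
  strategy-proofness gives $v\cdot\pi_j\ge v\cdot\varphi_j(u)$. If
  $\varphi_j(u)\ne\pi_j$, then Lemma~\ref{lem:sd} and condition 3 imply
  $u_j(\pi_j)>u_j(\varphi_j(u))$. Agent $j$ would then gain at $u$ by
  reporting any such $v$. Thus $\varphi_j(u)=\pi_j$, and cone
  non-bossiness gives $\varphi(u)=\pi$.
\end{proof}

\end{document}
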